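# DENSITY ESTIMATION FOR LINEAR PROCESSES: THE PARAMETRIC RATE WITHOUT INVERTIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint density of $d$ consecutive observations of a one-sided linear process is estimated when both the coefficients and the innovation law are unknown. The innovations have four moments, and the coefficients are $O(r^{-1-\delta})$ for a given $\delta>0$. We construct an estimator whose error, multiplied by $n^{1/2}$, converges weakly in the supremum norm to a Gaussian process. The transfer function may vanish inside and on the unit circle. We assume that the characteristic function of the observations, with any one innovation deleted, has either superpolynomial or Gaussian decay. In the first case some negative power of the spectral density must also be integrable. In the second case the zeros are unrestricted. The filters $(1-z)^p$, with $p>0$ not an integer, are covered for every $d$, even with discrete innovations. For the class of innovation laws whose characteristic functions have a Gaussian bound, the rate $n^{-1/2}$ is attainable under every law in the class if and only if the process is not an autoregression of order less than $d$.

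*Key words and phrases:* Density estimation, linear process, noninvertibility, root-$n$ consistency, asymptotic normality, deconvolution.

## 1. Introduction

Kernel estimators of the marginal density of a short memory linear process behave much as they do for independent observations; see Chanda (1983), Hallin and Tran (1996) and Wu and Mielniczuk (2002). Hallin and Tran obtained asymptotic normality and, at the optimal bandwidth, a mean square error of order $n^{-4/5}$. They made a point of assuming nothing about the zeros of the transfer function $a(z)$, since such assumptions can seldom be verified. Their example is $a(z)=(1-z)^p$ with noninteger $p$, for which the Gaussian process is not strongly mixing.

The marginal density of a linear process is a convolution, and convolutions can be estimated faster than general densities (Frees (1994), Saavedra and Cao (1999)). Schick and Wefelmeyer (2007) reached the parametric rate $n^{-1/2}$ for linear processes with infinitely many unknown coefficients; see Truquet (2016) for other models. Their estimator is built from autoregressive residuals. It requires $a(z)$ to be bounded away from zero on the closed unit disc, which is the condition that Hallin and Tran wished to avoid. Without it, the best general results known to us are the nearly parametric rates of Schick and Wefelmeyer (2008) for kernel estimators of the marginal density. The present paper attains the parametric rate without invertibility, for joint densities of every order, and identifies the processes for which this is impossible within a class of smooth innovation laws.

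We observe $X_1,\dots,X_n$, where

$$X_t=\mu+\sum_{r=0}^\infty a_rZ_{t-r},\qquad a(z)=\sum_{r=0}^\infty a_rz^r,$$

and the $Z_t$ are independent and identically distributed (i.i.d.). The constant $\mu$, the coefficients and the law of $Z_0$ are unknown. For a fixed $d\ge1$ we estimate the density $f$ of $\mathbf X_t=(X_t,\dots,X_{t+d-1})'$.

Section 2 contains the assumptions and some variance inequalities. Assumption 1 asks for four moments and $|a_r|=O(r^{-1-\delta})$. Assumptions 2 and 2′ are the two alternatives described in the abstract. The same section constructs a pilot filter whose output $W_t$ approximates the innovations. Under Assumption 1 its mean square error is only shown to be $o(1/\log n)$, so we cannot treat the $W_t$ as residuals.

Section 3 therefore estimates the distortion left in $W_t$. This distortion solves a nonlinear system of moment equations. For non-Gaussian innovations the system is well conditioned, even at frequencies where the spectral density vanishes.

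In Section 4 the distortion is removed exactly, by the identity

$$\prod_r\phi_W(u'\boldsymbol\alpha_r)=\prod_j\Phi(v_ju).$$

Here $\phi_W$ and $\Phi$ are the characteristic functions of the centered $W_t$ and $\mathbf X_t$, and $v_j$ and $\boldsymbol\alpha_r$ are their moving average coefficients. Theorem 4.1 shows that, under Assumption 1 and either Assumption 2 or 2′, the resulting estimator is asymptotically Gaussian at the rate $n^{-1/2}$.

Section 5 gives the limiting covariance and a converse. Under Assumption 1, Theorem 5.1 shows that the parametric rate is attainable for all innovation laws with a Gaussian bound on the characteristic function exactly when $1/a(z)$ is not a polynomial of degree less than $d$. For the marginal density, the only exception in this class is the i.i.d. sequence.

Several ingredients have precedents. Deconvolution by maximizing a measure of non-Gaussianity is developed in Donoho (1981), and our measure is a Fourier metric of the kind used by Gabetta *et al.* (1995). The moment equations of Section 3 are related to the cross-cumulant method of Shalvi and Weinstein (1993) and to the use of derivatives of log characteristic functions in Bonhomme and Robin (2010). Lii and Rosenblatt (1988) estimated consistently a transfer function with finitely many zeros on the circle. Velasco and Lobato (2018) treated parametric noninvertible models without such zeros.

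Our limit theorems concern a fixed process. We claim neither uniformity nor efficiency, and the tuning constants are chosen for ease of proof. The theorem of Schick and Wefelmeyer (2007) is not wholly contained in ours. For example, it covers invertible moving averages of finite order whose innovation density has limited smoothness.

Throughout, $C$ denotes a positive constant that may depend on $d$, $\delta$ and the process, but not on $n$. Inequalities are asserted for large $n$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $|\cdot|_p$ for the $\ell^p$ norm of a sequence. The norm of convolution by $\beta$ on $\ell^2$ is $|\beta|_*=\sup_\theta|\sum_j\beta_je^{ij\theta}|$, so that $|\beta|_2\le|\beta|_*\le|\beta|_1$.

## 2. Preliminaries

Put $A(\theta)=a(e^{i\theta})$, $a_r=0$ for $r<0$, and $\mathbf a_r=(a_r,\dots,a_{r+d-1})'$. Then $\mathbf X_0=\mu\mathbf 1+\sum_r\mathbf a_rZ_{-r}$. Let $\phi$ be the characteristic function of $Z_0$, and define

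$$\Phi(u)=\prod_r\phi(u'\mathbf a_r),\qquad \Phi_r(u)=\prod_{k\ne r}\phi(u'\mathbf a_k),\qquad \Phi^*(u)=\sup_r|\Phi_r(u)|.$$

ASSUMPTION 1. $EZ_0=0$, $EZ_0^2=1$, $EZ_0^4<\infty$, $a_0\ne0$, and $|a_r|=O(r^{-1-\delta})$ for a given $\delta\in(0,1/2]$.

ASSUMPTION 2. $\Phi^*(u)=O(|u|^{-k})$ for every $k$, and $\int_{-\pi}^{\pi}|A(\theta)|^{-\nu}d\theta<\infty$ for some $\nu>0$.

ASSUMPTION 2′. $\Phi^*(u)\le C\exp(-|u|^2/C)$.

Assumption 1 is in force throughout. Since $|\Phi|\le\Phi^*$, either of the other two gives a version of $f$ in the space $C_0(R^d)$ of continuous functions vanishing at infinity. Neither restricts the zeros of $a(z)$ inside the disc. Assumption 2 allows, for instance, finitely many zeros of finite order on the circle. Assumption 2′ also allows zeros of infinite order.

LEMMA 2.1. (i) *If $1/a(z)$ is not a polynomial of degree less than $d$, then $\Phi^*(u)\le\sup_{|s|\ge|u|/C}|\phi(s)|$.*

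(ii) *Suppose that $b(z)a(z)$ is not a polynomial for any nonzero polynomial $b$ of degree less than $d$. If $\phi(s)=O(|s|^{-\gamma})$ for some $\gamma>0$, then $\Phi^*(u)=O(|u|^{-k})$ for every $k$.*

(iii) *If $a(z)=(1-z)^p$, with $p>0$ not an integer, then $\Phi^*(u)\le C\exp(-|u|^{1/(p+d)}/C)$.*

PROOF. Up to a shift of the index, the numbers $u'\mathbf a_r$ are the coefficients of $b_u(z)a(z)$, where $b_u(z)=\sum_{l=1}^du_lz^{d-l}$. For $u\ne0$, at least two of them are nonzero in case (i), because $a_0\neq0$. Infinitely many are nonzero in case (ii). The $k$th largest of the $|u'\mathbf a_r|$ is continuous in $u$. It is therefore bounded below on the unit sphere, for $k=2$ in case (i) and for each $k$ in case (ii). Both assertions follow.

For (iii), write $b_u(z)=\sum_{l<d}t_l(1-z)^l$, so that $\max|t_l|\asymp|u|$. The $r$th coefficient of $(1-z)^{p+l}$ is asymptotic to a nonzero multiple of $r^{-p-l-1}$. Fix a small $s_0>0$ and define $R$ by $\max_l|t_l|R^{-p-l-1}=s_0$. For large $|u|$ we have $R\ge|u|^{1/(p+d)}/C$.

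The coefficients of $b_ua$ with index in $[R,2R]$ are $O(s_0)$. Their squares sum to at least $s_0^2R/C$, because the functions $y^{-p-l-1}$ are linearly independent on $[1,2]$. Now use $|\phi(s)|\le e^{-s^2/4}$ near zero. □

In the next two lemmas, the $Y_t$ are i.i.d. and centered, with $\|Y_0\|_4\le C$. For a stationary sequence $U_t=U(\dots,Y_{t-1},Y_t,Y_{t+1},\dots)$, let $U_t^{(k)}$ be its value when $Y_k$ is replaced by zero. Put

$$[U]=\sup\Big\|\sum_tb_t(U_t-EU_t)\Big\|_2,$$

the supremum being over finitely supported real $b$ with $|b|_2\le1$. We need bounds that avoid the $\ell^1$ norm of the coefficients. They come from iterating the Efron–Stein inequality, in the spirit of the second order Poincaré inequalities of Chatterjee (2009).

LEMMA 2.2. *Suppose that, for summable sequences $\gamma_l$ and stationary sequences $T_l$ of the above form, $l=1,2$,*

$$U_t-U_t^{(k)}=Y_k\sum_l\gamma_{l,t-k}T_{l,t}^{(k)}+R_{t,k},$$

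$$\|R_{t,k}\|_2+\sum_l|\gamma_{l,t-k}|\,\|T_{l,t}-T_{l,t}^{(k)}\|_2\le e_{t-k}.$$

*Then*

$$[U]\le C|e|_1+C\sum_l\min\big\{|\gamma_l|_*\|T_{l,0}\|_2,\ \ |\gamma_l|_2[T_l]+|\gamma_l|_*|ET_{l,0}|\big\}.$$

PROOF. Let $S=\sum b_tU_t$. The Efron–Stein inequality (Steele (1986)) gives $\|S-ES\|_2^2\le\sum_k\|S-S^{(k)}\|_2^2$. Since $Y_k$ is independent of the $T_{l,t}^{(k)}$,

$$\|S-S^{(k)}\|_2\le C\sum_t|b_t|e_{t-k}+C\sum_l\Big\|\sum_tb_t\gamma_{l,t-k}T_{l,t}\Big\|_2 .$$

Take $\ell^2$ norms in $k$. The first term contributes at most $C|e|_1$. The inequality

$$\sum_k\Big|\sum_tb_t\gamma_{t-k}T_t\Big|^2\le|\gamma|_*^2\sum_tb_t^2|T_t|^2$$

gives the first bound in the minimum. The second follows from

$$\Big\|\sum_tb_t\gamma_{t-k}T_t\Big\|_2\le[T]\Big(\sum_tb_t^2\gamma_{t-k}^2\Big)^{1/2}+|ET_0|\Big|\sum_tb_t\gamma_{t-k}\Big|.\qquad\square$$

LEMMA 2.3. *Let $W_t=\sum_jv_jY_{t-j}$ and $V_t=\sum_j\beta_jY_{t-j}$, where $v$ and $\beta$ are summable and $|v|_*\le C$.*

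(a) *$[W^le^{isW}]\le C(1+s^2)$ for $l=0,1,2$. Also $[F(W)]\le C$ if $|F'(0)|,|F''|\le C$.*

(b) *If $|F'|,|F''|\le C$ and $EF(W_0)=0$, then $[VF(W)]\le C|\beta|_2$.*

*For (c) and (d), let $v_0=1$ and $\eta^2=\sum_{j\ne0}v_j^2$. Suppose that $|F'(0)|,|F''|,|F'''|\le C$ and $EF'(W_0)=0$. Let $\Gamma_t$ be $F(W_t)-F(Y_t)$ minus its expectation.*

(c) *$[\Gamma]\le C\eta$.*

(d) *If also $|F'|\le C$ and $\beta_0=0$, then $[V\Gamma]\le C\eta|\beta|_2$.*

PROOF. We apply Lemma 2.2, using the bound $\|V_0\|_4\le C|\beta|_2$ and the independence of $Y_k$ from $(W_t^{(k)},V_t^{(k)})$.

(a) With $K=C(1+s^2)$ or $K=C$, respectively, these functions satisfy

$$|F'(y)|\le K(1+y^2),\qquad |F(y+x)-F(y)-xF'(y)|\le Kx^2(1+y^2),$$

$$|F'(y+x)-F'(y)|\le K(|x|+x^2)(1+y^2).$$

For example, the Taylor remainder of $y^2e^{isy}$ is

$$e^{isy}\{y^2(e^{isx}-1-isx)+2xy(e^{isx}-1)+x^2e^{isx}\}.$$

Take $(\gamma_1,T_1)=(v,F'(W))$, $\gamma_2=0$ and $e_j=CKv_j^2$, and use the first bound in the minimum.

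(b) Expand

$$U_t-U_t^{(k)}=\beta_{t-k}Y_kF(W_t)+V_t^{(k)}\{F(W_t)-F(W_t^{(k)})\}$$

around $W_t^{(k)}$. The hypothesis of Lemma 2.2 holds with

$$(\gamma_1,T_1)=(\beta,F(W)),\qquad(\gamma_2,T_2)=(v,VF'(W)),\qquad e_j=C(|\beta_jv_j|+v_j^2|\beta|_2).$$

Use the second bound and (a) for $l=1$, and the first bound for $l=2$.

(c) Let $v^\circ$ be $v$ with $v_0$ replaced by zero. Take $(\gamma_1,T_1)=(v^\circ,F'(W))$, $\gamma_2=0$ and $e_j=Cv_j^2$ for $j\ne0$. We may take $e_0=C\eta$, because $\|W_t-Y_t\|_4\le C\eta$. Use the second bound, noting that $ET_{1,0}=0$ and that $[T_1]\le C$ by (a).

(d) Take $(\gamma_1,T_1)=(\beta,\Gamma)$ and $(\gamma_2,T_2)=(v^\circ,VF'(W))$. Let $e_j$ be as in (b) for $j\ne0$, and let $e_0=C\eta|\beta|_2$. We have $[T_1]\le C\eta$ by (c) and $[T_2]\le C|\beta|_2$ by (b). Since $\beta_0=0$,

$$|ET_{2,0}|=|EV_0\{F'(W_0)-F'(Y_0)\}|\le C\eta|\beta|_2.$$

Use the second bound for both terms. □

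We now construct the pilot filter. Set

$$L=\lfloor n^{\delta/100}\rfloor,\quad M=\lfloor n^{1/2-\delta/4}\rfloor,\quad m=\lfloor n^{1/6}\rfloor,\quad q=\lfloor n^{5/6}\rfloor. \tag{2.1}$$

Draw one variable $\upsilon$, uniform on $[0,1]$ and independent of the data. Round the last $m$ observations to

$$\check X_t=\lfloor mX_t+\upsilon\rfloor/m,\qquad n-m<t\le n.$$

The rounding will make sample splitting possible without a mixing condition. Let $\bar x$ and $\hat\gamma_k$ be the sample mean and autocovariances of this block, and put $\hat S(\theta)=\sum_{|k|\le m^{1/4}}\hat\gamma_ke^{ik\theta}$.

For real $c=(c_0,\dots,c_{2L})$, write $c(\theta)=\sum c_le^{il\theta}$. Let $\hat\phi_c(s)$ be the average of $\exp\{is\sum_lc_l(\check X_{t-l}-\bar x)\}$ over $n-m+2L<t\le n$. Define

$$\hat\sigma_c^2=\frac1{2\pi}\Big|\int_{-\pi}^{\pi}|c(\theta)|^2\hat S(\theta)d\theta\Big|,\qquad \hat J(c)=\max_{1/L\le s\le L}s^{-3}\big|\hat\phi_c(s)-e^{-\hat\sigma_c^2s^2/2}\big|.$$

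The pilot filter is a maximizer $c$ of $\hat J$ subject to

$$|c|_1\le L,\qquad |c(\theta)|^2\hat S(\theta)\le1\quad\text{for all }\theta. \tag{2.2}$$

With it we associate the weight

$$\omega(s)=\int_s^1\{\log\hat\phi_c(y)+y^2/2\}dy,\qquad 0\le s\le1.$$

Logarithms are principal. Since $|\phi(s)-1|\le1/2$ on $[0,1]$, we can also define

$$\psi(s)=\log\phi(s)+s^2/2,\qquad\omega_0(s)=\int_s^1\psi(y)dy,\qquad\kappa_0=\int_0^1|\psi(s)|^2ds.$$

If $\kappa_0=0$, then $Z_0$ has the Gaussian moments and is therefore Gaussian. Finally, put

$$\tau=L^{-\delta/4},\qquad\epsilon_n^2=\tau+\frac1{2\pi}\int_{-\pi}^\pi\frac{\tau^2}{|A(\theta)|^2+\tau^2}d\theta .$$

LEMMA 2.4. (i) *We have $\epsilon_n^2=o(1/\log n)$. Under Assumption 2, $\epsilon_n$ is bounded by a negative power of $n$.*

(ii) *If $Z_0$ is Gaussian, then $\hat J(c)=o_P(1/L)$. Otherwise $\hat J(c)$ converges in probability to a positive constant and, with probability tending to one, $w=c*a$ has an entry $\sigma=w_{j_0}$ such that*

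$$1-C\epsilon_n^2\le|\sigma|\le|w|_2\le|w|_*\le1+1/L,\qquad\sup|\omega-\omega_0|\le C\epsilon_n. \tag{2.3}$$

*Here $\omega_0$ is replaced by its conjugate if $\sigma<0$.*

(iii) *With probability tending to one, the rounded block coincides with a block independent of $\{Z_t:t\le n-q\}$.*

PROOF. (i) Since $a(z)$ is a nonzero bounded analytic function, $\log|A|$ is integrable (Rudin (1987), Chapter 17). Hence the set $\{|A|\le\tau^{1/2}\}$ has measure $o(1/|\log\tau|)$. Off this set, the integrand in $\epsilon_n^2$ is at most $\tau$. For the second assertion, take $\nu\le2$ and bound the integrand by $\tau^\nu|A|^{-\nu}$.

(ii) Let $\gamma_k$, $\phi_c$, $\sigma_c^2$ and $J(c)$ be the population counterparts for the unrounded process. Then $|\gamma_k|\le C(1+|k|)^{-1-\delta}$. Lemma 2.3(b) gives $E|\hat\gamma_k-\gamma_k|\le Cm^{-1/2}$ for $|k|\le m^{1/4}$. Thus

$$\sup_\theta\big|\hat S-|A|^2\big|=O_P(m^{-\delta/4})=o_P(L^{-4}). \tag{2.4}$$

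For i.i.d. vectors $\xi_i$, the symmetrization and contraction inequalities (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) give

$$E\sup_{|b|\le R}\Big|N^{-1}\sum_{i\le N}e^{ib'\xi_i}-Ee^{ib'\xi_1}\Big|\le CR(E|\xi_1|^2/N)^{1/2}.$$

In $\hat\phi_c$, undo the rounding, replace $\bar x$ by $\mu$, and truncate the moving average at lag $m^{1/2}$. Truncate $\phi_c$ in the same way. The resulting error is $O_P(L^2m^{-1/4})$, uniformly over $|c|_1\le L$ and $|s|\le L$. The summands are now i.i.d. within each residue class modulo $\lfloor3m^{1/2}\rfloor$. Applying the last display to each class yields

$$\sup_{c,s}|\hat\phi_c(s)-\phi_c(s)|=O_P(L^{5/2}m^{-1/4})=o_P(L^{-4}). \tag{2.5}$$

By (2.4) and (2.5),

$$\sup_{|c|_1\le L}|\hat J(c)-J(c)|=o_P(1/L). \tag{2.6}$$

In the Gaussian case $J\equiv0$, which proves the first assertion.

Otherwise, let $\Theta(s)=s^{-3}|\phi(s)-e^{-s^2/2}|$ and $J_0=\sup_{s>0}\Theta(s)\in(0,\infty)$. Telescoping gives, for any square summable $w$,

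$$\Big|\prod_j\phi(w_js)-e^{-|w|_2^2s^2/2}\Big|\le J_0|s|^3\sum_j|w_j|^3. \tag{2.7}$$

We exhibit a filter for which this bound is almost attained. The function $A$ is Hölder of order $\delta$. Hence $\bar A/(|A|^2+\tau^2)$ is Hölder of order $\delta$ with constant $C\tau^{-2}$, and it is bounded by $1/\tau$. Its Fejér mean of order $L$ approximates it uniformly within $C\tau^{-2}L^{-\delta}=C\tau^2$. Let $c^\circ(\theta)$ be this mean multiplied by $(1-\tau)e^{iL\theta}$. Then $|c^\circ|_1\le(2L+1)^{1/2}/\tau\le L$ and

$$e^{-iL\theta}c^\circ(\theta)A(\theta)=(1-\tau)\frac{|A|^2}{|A|^2+\tau^2}+O(\tau^2).$$

Consequently $w^\circ=c^\circ*a$ satisfies

$$|w^\circ|_*\le1-\tau/2,\qquad w^\circ_L\ge1-C\epsilon_n^2,\qquad \varsigma^2:=\sum_{j\ne L}(w_j^\circ)^2\le C\epsilon_n^2 .$$

By (2.4), $c^\circ$ satisfies (2.2) with probability tending to one.

We have $\Theta(s)=|EZ_0^3|/6+O(s)$ near zero, and $\Theta(s)\to0$ at infinity. So $\Theta(s_0)\ge J_0-C/L$ for some $s_0\in[1/L,C]$. Take $s=s_0/w_L^\circ$ and apply (2.7) to the entries with $j\ne L$. This gives

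$$J(c^\circ)\ge(w_L^\circ)^3e^{-\varsigma^2s^2/2}\Theta(s_0)-J_0\varsigma^3\ge J_0-C\epsilon_n^2.$$

Now consider the maximizer $c$. With probability tending to one, (2.2) and (2.4) give $|w|_*\le1+1/L$, while (2.6) and (2.7) give

$$J_0-C\epsilon_n^2\le J(c)\le J_0|w|_2^2\max_j|w_j|.$$

This proves that $\hat J(c)\to J_0$ in probability, and it proves the first part of (2.3). It also follows that $|\phi_c(s)-\phi(s\operatorname{sign}\sigma)|\le C\epsilon_n$ on $[0,1]$. Together with (2.5), this proves the second part.

(iii) For $t>n-m$, the variable $X_t^\circ=\mu+\sum_{r<q-m}a_rZ_{t-r}$ involves only innovations with index above $n-q$. Also $E|X_t-X_t^\circ|\le Cq^{-1/2}$. Two numbers $x,y$ are rounded differently with probability at most $m|x-y|$. The two rounded blocks therefore differ with probability at most $Cm^2q^{-1/2}\to0$. □

## 3. Estimating the distortion left by the pilot filter

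In this section $Z_0$ is not Gaussian. All remaining statistics are functions of $(c,\omega)$ and $X_1,\dots,X_{n-q}$. By Lemma 2.4 and conditioning, it suffices to obtain one and the same weak limit along every *nonrandom* sequence $(c,\omega)$ satisfying $|c|_1\le L$ and (2.3). Fix such a sequence.

By translation equivariance, take $\mu=0$. Also take $\sigma>0$. Indeed, replacing $(a,Z)$ by $(-a,-Z)$ changes the sign of $\sigma$ but not the process, and we shall check that it does not change the limit. Put

$$Y_t=\sigma Z_{t-j_0},\qquad v_j=w_{j+j_0}/\sigma,\qquad\alpha_j=a_{j+j_0}/\sigma,\qquad\eta^2=\sum_{j\ne0}v_j^2.$$

Then $v_0=1$ and

$$W_t:=\sum_lc_lX_{t-l}=\sum_jv_jY_{t-j},\qquad X_t=\sum_j\alpha_jY_{t-j}.$$

For $j\ge3L$ we have $|w_j|\le CLj^{-1-\delta}$, so $0\le j_0<3L$. Therefore

$$\eta\le C\epsilon_n,\quad |v|_*+|\alpha|_1\le C,\quad|v|_1\le CL,\quad|v_j|+|\alpha_j|\le CL|j|^{-1-\delta}\ \ (|j|\ge3L). \tag{3.1}$$

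Let $\langle\cdot\rangle$ denote the average over $2M<t\le n-q-2M$. Put $\widehat{\rm cov}(U,V)=\langle UV\rangle-\langle U\rangle\langle V\rangle$. For a centered real stationary sequence $V$, write

$$\phi_V(s)=Ee^{isV_0},\qquad\hat\phi_V(s)=\langle e^{is(V-\langle V\rangle)}\rangle.$$

For $|s|\le1$ define

$$\hat G(V;s)=i\,\frac{\widehat{\rm cov}(V,e^{isW})}{\langle e^{isW}\rangle}+s\,\widehat{\rm cov}(V,W).$$

If $V_t=\sum_j\beta_jY_{t-j}$, independence shows that the population counterpart is

$$G(V;s)=\sum_j\beta_j\chi(v_js),\qquad\chi(s)=\phi_Y'(s)/\phi_Y(s)+\sigma^2s. \tag{3.2}$$

Note that $\chi(0)=\chi'(0)=0$ and $|\chi''|\le C$ on $[-1,1]$.

Let $\Lambda F={\rm Re}\int_0^1F(s)\overline{\omega(s)}ds$ and $\hat\kappa=\Lambda\hat G(W;\cdot)$. The data are summarized by the triple $\hat D=(\hat D_\lambda,\hat D_v,\hat D_\alpha)$, where

$$\hat D_\lambda(y)=\frac{\Lambda\hat G(W;y\,\cdot)}{\hat\kappa},\qquad\hat D_{v,k}=\frac{\Lambda\hat G(W_{\cdot+k};\cdot)}{\hat\kappa},\qquad\hat D_{\alpha,k}=\frac{\Lambda\hat G(X_{\cdot+k};\cdot)}{\hat\kappa}$$

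for $|y|\le1$ and $|k|\le M$. Define $\kappa$ and $D$ in the same way from $G$. Integration by parts gives

$$\kappa\to{\rm Re}\int_0^1\psi'\,\overline{\omega_0}\,ds=\kappa_0>0.$$

Put $\lambda(y)=\kappa^{-1}\Lambda\chi(y\,\cdot)$. By (3.2) and the relation $D_\lambda(1)=1$,

$$\begin{aligned}D_\lambda(y)&=\lambda(y)+\sum_{j\ne0}v_j\lambda(v_jy),\\ D_{\beta,k}&=\beta_k+\sum_{j\ne0}(\beta_{k+j}-\beta_kv_j)\lambda(v_j),\qquad\beta=v,\alpha.\end{aligned} \tag{3.3}$$

Now consider an arbitrary triple $\vartheta=(\lambda,v,\alpha)$ with $v_0=1$ and $|v_j|\le1$, whose two sequences vanish outside $[-M,M]$. Let $\mathcal N(\vartheta)=(\mathcal N_\lambda,\mathcal N_v,\mathcal N_\alpha)$ consist of the three sums over $j\ne0$ in (3.3), for $|y|\le1$ and $|k|\le M$. Note that $\mathcal N_{v,0}=0$ and $\hat D_{v,0}=1$. Define

$$\vartheta^{0}=\hat D,\qquad\vartheta^{i+1}=\hat D-\mathcal N(\vartheta^i),\qquad(\hat\lambda,\hat v,\hat\alpha)=\vartheta^n. \tag{3.4}$$

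We use a strong and a weak norm on triples with $\lambda(0)=0$:

$$|\vartheta|_{\rm s}=\sup|\lambda'|+|v|_2+|\alpha|_2,\qquad|\vartheta|_{\rm w}=\sup|\lambda(y)/y|+|v|_2+|\alpha|_2 .$$

Clearly $|\vartheta|_{\rm w}\le|\vartheta|_{\rm s}$. The triples for which $\lambda(y)/y$ extends continuously to $[-1,1]$ form a Banach space under the weak norm. Put

$$\xi=\hat D-D,\qquad\rho=n^{-1/4}L^{-6}.$$

For an event $\Omega$, write $\|U\|_\Omega=\|U1_\Omega\|_2$. We shall twice use the following elementary fact. If $|R|,|R'|\le C$ on an interval of length at least one, then

$$\sup|R|^3\le C\int|R|^2. \tag{3.5}$$

LEMMA 3.1. *There are events $\Omega=\Omega_n$, with $P(\Omega)\to1$, on which*

$$\langle|W|^3\rangle+\langle|\mathbf X|^3\rangle\le C,\qquad\min_{|s|\le1}|\langle e^{isW}\rangle|\ge\tfrac14, \tag{3.6}$$

$$\hat\kappa\ge\kappa_0/2,\qquad\hat D_\lambda(0)=\hat D_\lambda'(0)=0,\qquad|\hat D_\lambda''|\le C,\qquad|\xi|_{\rm s}\le\rho.$$

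*Moreover, $\|\ell(\xi)\|_\Omega\le Cn^{-1/2}$ for every nonrandom linear functional $\ell$ with $|\ell(\vartheta)|\le|\vartheta|_{\rm w}$.*

PROOF. First let $\Omega$ be the event (3.6). Its probability tends to one. For the moments, use the ergodic theorem and $\|W_0-Y_0\|_4\le C\eta$. For the minimum, use $|\hat\phi_W(s)-1|\le s^2\langle W^2\rangle/2$ and $\langle W^2\rangle\to1$ in probability.

Let $V_t=\sum_{|k|\le M}(b_kW_{t+k}+\tilde b_kX_{t+k})$, with $|b|_2,|\tilde b|_2\le1$. By (3.1), its coefficients satisfy $|\beta|_2\le C$ and $|\beta|_*\le CM^{1/2}\le Cn^{1/4}$. Take $F(y)=y$ or $F(y)=e^{isy}-\phi_W(s)$, with $|s|\le1$. By Lemma 2.3(a) and (b), both $\langle F(W)\rangle$ and $\langle VF(W)\rangle$ have standard deviation at most $Cn^{-1/2}$. Since $\langle F(W)\rangle$ is bounded on $\Omega$,

$$\|\langle V\rangle\langle F(W)\rangle\|_\Omega\le\|\langle V\rangle\|_4\|\langle F(W)\rangle1_\Omega\|_4\le C|\beta|_*n^{-1/2}n^{-1/4}\le Cn^{-1/2}.$$

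It follows that

$$\|(\hat G-G)(V;s)\|_\Omega\le Cn^{-1/2}. \tag{3.7}$$

Next, $\hat G(W;s)=\hat\phi_W'(s)/\hat\phi_W(s)+s\,\widehat{\rm cov}(W,W)$. This function and its derivative vanish at zero, and its second derivative is bounded on $\Omega$. On $\Omega$, its first derivative is a Lipschitz function of the averages $\langle W^le^{isW}\rangle$ and $\langle W^l\rangle$, $l\le2$. By Lemma 2.3(a),

$$\|(\hat G'-G')(W;s)\|_\Omega\le Cn^{-1/2}. \tag{3.8}$$

Hence $\sup_s|(\hat G'-G')(W;s)|=O_P(n^{-1/3})$, by (3.5).

Now write $\hat\kappa\xi=(\hat\kappa\hat D-\kappa D)-(\hat\kappa-\kappa)D$, and note that $|D|_{\rm s}\le C$. We obtain $\hat\kappa\to\kappa_0$ in probability and

$$|\xi|_{\rm s}=O_P\big(n^{-1/3}+(M/n)^{1/2}\big)=o_P(\rho).$$

Shrink $\Omega$ accordingly.

By the Riesz representation theorem,

$$\ell(\vartheta)=\int y^{-1}\lambda(y)\,\pi(dy)+b\cdot v+\tilde b\cdot\alpha,$$

where $\pi$ has total variation at most one and $|b|_2,|\tilde b|_2\le1$. Also $y^{-1}\lambda(y)=\int_0^1\lambda'(ty)dt$. The last assertion now follows from (3.7), (3.8) and Minkowski's inequality. □

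LEMMA 3.2. *On $\Omega$ the iteration (3.4) is well defined, and*

$$|\hat v-v|_2+|\hat\alpha-\alpha|_2\le C\rho.$$

*For $\beta=v,\alpha$, uniformly over nonrandom $b$ supported in $[-M,M]$ with $|b|_2\le1$,*

$$\|b\cdot(\hat\beta-\beta)\|_\Omega\le Cn^{-1/2},\qquad\|b\cdot(\hat\beta-\beta-\xi_\beta)\|_\Omega=o(n^{-1/2}).$$

PROOF. *Truncation.* Let $\vartheta$ be the true triple, with both sequences set to zero outside $[-M,M]$. By (3.1), the discarded tails have $\ell^2$ norm at most $CLM^{-1/2-\delta}=o(\rho)$, and $\ell^1$ norm $o(1)$.

We bound the effect of this truncation on (3.3), in the strong norm. Since $|\lambda''|\le C$, the terms with $|j|>M$ contribute at most $C\sum_{|j|>M}v_j^2\le CL^2M^{-1-2\delta}$. For $|j|\le M$, at most $|j|$ indices $|k|\le M$ satisfy $|k+j|>M$. These terms contribute at most

$$CLM^{-1-\delta}\sum_j|j|^{1/2}v_j^2\le CL^3M^{-1-\delta}.$$

Since $M^{-1-\delta}\le Cn^{-1/2-\delta/8}$,

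$$|D-\vartheta-\mathcal N(\vartheta)|_{\rm s}\le Cn^{-1/2}L^{-9}. \tag{3.9}$$

For the rest of this proof, $v$ and $\alpha$ denote the truncated sequences. They still satisfy (3.1).

*An invariant set.* Let $C_0$ bound $|\lambda''|$, $|\alpha|_2$, $|\hat D_\lambda''|$ and $|\hat D_\alpha|_2$ on $\Omega$. For a small constant $r_0$, let $\mathcal K$ be the set of triples satisfying

$$\tilde\lambda(0)=\tilde\lambda'(0)=0,\quad|\tilde\lambda''|\le2C_0,\quad\tilde v_0=1,\quad\sum_{j\ne0}\tilde v_j^2\le r_0^2,\quad|\tilde\alpha|_2\le2C_0.$$

On $\mathcal K$ we have $|\mathcal N_\lambda''|\le2C_0r_0^3$ and $|\mathcal N_\beta|_2\le2C_0r_0^2|\tilde\beta|_2$. Also $\sum_{k\ne0}\hat D_{v,k}^2\le C(\eta+\rho)^2\to0$. For small $r_0$, all the iterates therefore lie in $\mathcal K$. The constants below do not depend on $r_0$.

*Linearization.* Let $\tilde\vartheta=\vartheta+\Delta\in\mathcal K$. For $j\ne0$ put

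$$g_j(y)=\lambda(v_jy),\qquad\tilde g_j(y)=\tilde\lambda(\tilde v_jy),\qquad\dot g_j(y)=\Delta_\lambda(v_jy)+y\lambda'(v_jy)\Delta_{v,j}.$$

Set all three equal to zero for $j=0$. The mean value theorem gives

$$|\tilde g_j-g_j|\le|y||v_j||\Delta|_{\rm s}+Cy^2(|v_j|+|\tilde v_j|)|\Delta_{v,j}|,$$

$$|\tilde g_j-g_j-\dot g_j|\le|y||\Delta|_{\rm s}|\Delta_{v,j}|+Cy^2\Delta_{v,j}^2.$$

Using $|v|_1\le CL$, we deduce

$$\begin{gathered}|g|_1\le C\eta^2y^2,\qquad|\tilde g|_1\le Cr_0^2y^2,\qquad|\dot g|_2\le C\eta|y||\Delta|_{\rm w},\\ |\tilde g-g|_2\le Cr_0|y||\Delta|_{\rm s},\qquad|\tilde g-g|_1\le CL|y||\Delta|_{\rm s},\\ |\tilde g-g-\dot g|_2\le C|y||\Delta|_{\rm s}^2.\end{gathered} \tag{3.10}$$

Write $(\beta\star g)_k=\sum_j\beta_{k+j}g_j$ for $|k|\le M$. Then

$$|\beta\star g|_2\le\min(|\beta|_*|g|_2,\ |\beta|_2|g|_1),$$

$$\mathcal N_\lambda(y)=(v\star g(y))_0,\qquad\mathcal N_\beta=\beta\star g(1)-\mathcal N_\lambda(1)\beta.$$

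Define a nonrandom linear operator $\mathcal L$ by

$$(\mathcal L\Delta)_\lambda(y)=(v\star\dot g(y)+\Delta_v\star g(y))_0,$$

$$(\mathcal L\Delta)_\beta=\beta\star\dot g(1)+\Delta_\beta\star g(1)-(\mathcal L\Delta)_\lambda(1)\beta-\mathcal N_\lambda(1)\Delta_\beta .$$

Insert (3.10) in these formulas and in the identities

$$\begin{aligned}\tilde\beta\star\tilde g-\beta\star g&=\beta\star(\tilde g-g)+\Delta_\beta\star\tilde g\\&=\beta\star\dot g+\Delta_\beta\star g+\beta\star(\tilde g-g-\dot g)+\Delta_\beta\star(\tilde g-g).\end{aligned}$$

Use the bound $|\beta|_*|\cdot|_2$ for terms containing $\beta$, and the bound $|\Delta_\beta|_2|\cdot|_1$ for terms containing $\Delta_\beta$. The result is

$$|\mathcal L\Delta|_{\rm w}\le C\eta|\Delta|_{\rm w},\qquad|\mathcal N(\tilde\vartheta)-\mathcal N(\vartheta)-\mathcal L\Delta|_{\rm w}\le CL|\Delta|_{\rm s}^2, \tag{3.11}$$

$$|\mathcal N(\tilde\vartheta)-\mathcal N(\vartheta)|_{\rm s}\le Cr_0|\Delta|_{\rm s}. \tag{3.12}$$

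The bound on $\mathcal L$ holds for every $\Delta$. For the first component of (3.12) we use instead

$$\sum_{j\ne0}|\tilde v_j^2\tilde\lambda'(\tilde v_jy)-v_j^2\lambda'(v_jy)|\le r_0^2\sup|\Delta_\lambda'|+Cr_0|\Delta_v|_2 .$$

*Iteration.* Choose $r_0$ so that $Cr_0\le1/2$ in (3.12), and put $\Delta^i=\vartheta^i-\vartheta$. By (3.9) and (3.12),

$$|\Delta^{i+1}|_{\rm s}\le2\rho+\tfrac12|\Delta^i|_{\rm s}.$$

Hence $|\Delta^i|_{\rm s}\le5\rho$ for $i\ge n/2$, which proves the first assertion.

Let $\Delta^*=(I+\mathcal L)^{-1}\xi$. For $i\ge n/2$, (3.9) and (3.11) give

$$|\Delta^{i+1}-\Delta^*|_{\rm w}\le\tfrac12|\Delta^i-\Delta^*|_{\rm w}+Cn^{-1/2}L^{-9}.$$

Thus $|\Delta^n-\Delta^*|_{\rm w}\le Cn^{-1/2}L^{-9}$. Finally, $\Delta^*-\xi=-\mathcal L(I+\mathcal L)^{-1}\xi$. This operator is nonrandom and has norm $O(\eta)$ for the weak norm. The remaining assertions follow from the last part of Lemma 3.1. □

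To identify the limit, define

$$h(z)=\kappa_0^{-1}{\rm Re}\int_0^1\Big\{i\Big(\frac{e^{isz}}{\phi(s)}-1\Big)+sz\Big\}\overline{\omega_0(s)}\,ds .$$

Then $Eh(Z_0)=0$ and $EZ_0h(Z_0)=1$. With $\tilde Z_t=Z_{t-j_0}$, put

$$\zeta_{nj}=n^{1/2}\langle\tilde Z_{t-j}h(\tilde Z_t)\rangle\quad(j\ne0),\qquad B_n(s)=n^{1/2}\langle e^{is\tilde Z_t}-\phi(s)\rangle .$$

LEMMA 3.3. *For any sequence $k=k_n$ with $|k|\le M$,*

$$n^{1/2}(\hat\alpha_k-\alpha_k)=\sum_{j\ne0}\alpha_{k+j}\zeta_{nj}+o_P(1).$$

PROOF. By Lemma 3.2 it suffices to consider

$$\xi_{\alpha,k}=\hat\kappa^{-1}\Lambda(\hat G-G)(X_{\cdot+k}-D_{\alpha,k}W;\cdot).$$

Since $|D_{\alpha,k}-\alpha_k|\le C\eta^2$, (3.7) allows us to replace the argument by $V_t=X_{t+k}-\alpha_kW_t$. Its coefficients are $\beta_j=\alpha_{k+j}-\alpha_kv_j$, so $\beta_0=0$ and $|\beta|_*\le C$. In particular, $|EV_0e^{isW_0}|\le C\eta$ and $\|\langle V\rangle\|_4\le Cn^{-1/2}$.

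In $\hat G(V;s)$, replace the denominator by $\phi_W(s)$ and drop the products of centered averages. On $\Omega$, the mean absolute error is at most $C(\eta n^{-1/2}+n^{-1})$, uniformly in $s$. What remains of $\hat G-G$ is

$$\langle VF_s(W)\rangle-EV_0F_s(W_0),\qquad F_s(y)=i\{e^{isy}/\phi_W(s)-1\}+sy.$$

Here $EF_s(W_0)=EF_s'(W_0)=0$. By Lemma 2.3(d), this expression equals $\langle V\{F_s(Y)-EF_s(Y_0)\}\rangle$, up to $O(\eta n^{-1/2})$ in $L^2$.

If $H(Y_0)$ is centered, the variables $Y_iH(Y_t)$ with $i\ne t$ are orthogonal for distinct unordered pairs $\{i,t\}$. Hence, for any $b$,

$$\Big\|\sum_{j\ne0}b_j\langle Y_{t-j}H(Y_t)\rangle\Big\|_2\le Cn^{-1/2}|b|_2\|H(Y_0)\|_2. \tag{3.13}$$

We have $\|\kappa_0^{-1}\Lambda F_\cdot(Y_0)-h(\tilde Z_0)\|_2\to0$ and $\sum_{j\ne0}(\beta_j-\alpha_{k+j})^2\le C\eta^2$. Since $\sigma\to1$ and $\hat\kappa\to\kappa_0$ in probability, (3.13) completes the proof. □

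## 4. Asymptotic normality

Let $\boldsymbol\alpha_r=(\alpha_r,\dots,\alpha_{r+d-1})'$, and define $\hat{\boldsymbol\alpha}_r$ likewise. The double product $\prod_{r,j}\phi_Y(v_ju'\boldsymbol\alpha_r)$ converges absolutely. Evaluating it in the two orders gives

$$\Pi(u)=\Phi(u)Q(u),\qquad\text{where}\quad\Pi(u)=\prod_r\phi_W(u'\boldsymbol\alpha_r),\quad Q(u)=\prod_{j\ne0}\Phi(v_ju). \tag{4.1}$$

Put $\hat\Phi(u)=\langle\exp\{iu'(\mathbf X-\langle\mathbf X\rangle)\}\rangle$ and

$$\hat\Pi(u)=\prod_r\hat\phi_W(u'\hat{\boldsymbol\alpha}_r),\qquad\hat Q(u)=\prod_{j\ne0}\hat\Phi(\hat v_ju),$$

$$\mathcal U=\{u:\ |u|\le L^{1/d},\ |\hat Q(u)|\ge1/2\}.$$

If $\hat J(c)>1/\log n$, our estimator is

$$\hat f_n(x)=(2\pi)^{-d}\int_{\mathcal U}e^{-iu'(x-\langle\mathbf X\rangle)}\frac{\hat\Pi(u)}{\hat Q(u)}du. \tag{4.2}$$

Otherwise $\hat f_n$ is the normal density with the sample mean and sample covariance matrix of the $\mathbf X_t$. Whenever a required step is undefined, set $\hat f_n=0$. The estimator is real valued, and it depends only on the data, $\upsilon$, $d$ and $\delta$.

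Until the proof of Theorem 4.1 is complete, we retain the reductions of Section 3 for non-Gaussian innovations.

LEMMA 4.1. *Let $V$ be $W$ or $u'\mathbf X/|u|$, and put $\mathcal E=\hat\phi_V-\phi_V$. Then*

$$\|\mathcal E(y)\|_\Omega\le Cy^2(1+y^2)n^{-1/2}. \tag{4.3}$$

*Let $1\le H\le CL$. Suppose that $s$ is a nonrandom sequence with $|s|_2\le H$, and that $|\hat s-s|_2\le H\rho$ on $\Omega$. Then*

$$\prod_r\hat\phi_V(\hat s_r)-\prod_r\phi_V(s_r)=\sum_r\{\mathcal E(s_r)+\phi_V'(s_r)(\hat s_r-s_r)\}\prod_{k\ne r}\phi_V(s_k)+R,$$

*where $E|R|1_\Omega\le CH^4\rho^2$. The constants do not depend on $u$.*

PROOF. We have $\mathcal E(0)=\mathcal E'(0)=0$. On $\Omega$, $|\mathcal E''|,|\mathcal E'''|\le C$ and

$$|\mathcal E''(y)|\le|\langle V^2e^{iyV}\rangle-EV_0^2e^{iyV_0}|+C(1+|y|)|\langle V\rangle|.$$

Lemma 2.3(a) gives $\|\mathcal E''(y)\|_\Omega\le C(1+y^2)n^{-1/2}$. Integrating twice proves (4.3).

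Let $\mathcal E^*=\sup_{|y|\le2H}|\mathcal E''(y)|$. By (3.5) and (2.1),

$$E(\mathcal E^*)^31_\Omega\le CH^5/n\le C\rho^3 .$$

Put $z_r=\phi_V(s_r)$ and $\hat z_r=\hat\phi_V(\hat s_r)$. For $|y|\le2H$ we have $|\mathcal E'(y)|\le\mathcal E^*|y|$ and $|\phi_V'(y)|\le C|y|$. Hence, on $\Omega$,

$$\sum_r|\hat z_r-z_r|\le CH^2(\mathcal E^*+\rho),$$

$$\sum_r|\hat z_r-z_r-\mathcal E(s_r)-\phi_V'(s_r)(\hat s_r-s_r)|\le CH^2\rho(\mathcal E^*+\rho).$$

All the factors have modulus at most one. Telescoping twice therefore gives

$$\Big|\prod\hat z_r-\prod z_r-\sum_r(\hat z_r-z_r)\prod_{k\ne r}z_k\Big|\le\Big(\sum_r|\hat z_r-z_r|\Big)^2.$$

The bound on $R$ follows. □

Let $B(s)$ be the centered complex Gaussian process whose real and imaginary parts have the same covariances as those of $e^{isZ_0}$. Let $(\zeta_j)_{j\ne0}$ be a centered Gaussian sequence, independent of $B$, with

$$E\zeta_j^2=Eh^2(Z_0),\qquad E\zeta_j\zeta_{-j}=1,\qquad E\zeta_j\zeta_k=0\quad(|j|\ne|k|).$$

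These are the limiting covariances of $B_n$ and $\zeta_{nj}$. Define

$$\mathcal G(u)=\sum_r\Phi_r(u)\Big\{B(u'\mathbf a_r)+\phi'(u'\mathbf a_r)\sum_{j\ne0}u'\mathbf a_{r+j}\,\zeta_j\Big\}. \tag{4.4}$$

Replacing $(a,Z)$ by $(-a,-Z)$ replaces $h(z)$ by $-h(-z)$ and leaves the law of (4.4) unchanged. This justifies the choice $\sigma>0$ in Section 3.

THEOREM 4.1. *Suppose that Assumptions 1 and 2, or Assumptions 1 and 2′, hold. Then $n^{1/2}(\hat f_n-f)$ converges weakly in $C_0(R^d)$, with the supremum norm, to a centered Gaussian process $\mathbb G$. In particular,*

$$\sup_x|\hat f_n(x)-f(x)|=O_P(n^{-1/2}).$$

*If $Z_0$ is not Gaussian, then*

$$\mathbb G(x)=(2\pi)^{-d}\int e^{-iu'(x-\mu\mathbf 1)}\mathcal G(u)du .$$

PROOF. If $Z_0$ is Gaussian, Lemma 2.4(ii) shows that the normal density is used with probability tending to one. The covariance matrix of $\mathbf X_0$ is nonsingular because $a_0\ne0$. The sample means and covariances of a Gaussian linear process with summable coefficients are jointly asymptotically normal at the rate $n^{-1/2}$ (see Brockwell and Davis (1991), Chapter 7). The delta method gives the result.

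Otherwise (4.2) is used with probability tending to one. Put $H=H(u)=C(1+|u|)$.

*The linear terms.* Apply Lemma 4.1 to $\hat\Pi-\Pi$, with $V=W$ and $s_r=u'\boldsymbol\alpha_r$. Call the linear term $\Pi_1(u)$; it is defined for all $u$. Since $|\phi_W|\le|\phi_Y|$, the products with one factor omitted are bounded by $\Phi^*(u)$. The part of $\Pi_1$ involving $\hat\alpha$ is $b\cdot(\hat\alpha-\alpha)$, where $b$ is nonrandom and

$$|b_k|\le C\Phi^*(u)H^2\sum_{|l|<d}|\alpha_{k+l}|.$$

Lemma 3.2 applies to the indices $|k|\le M$. The other indices contribute at most $C\Phi^*(u)H^2\rho^2$. With (4.3), we obtain

$$\|\Pi_1(u)\|_\Omega\le C\Phi^*(u)H^4n^{-1/2}. \tag{4.5}$$

Apply Lemma 4.1 also to $\hat Q-Q$, with $V=u'\mathbf X/|u|$ and $s_j=|u|v_j$ for $j\ne0$. In the same way, its linear term satisfies

$$\|Q_1(u)\|_\Omega\le CH^4(\eta n^{-1/2}+\rho^2). \tag{4.6}$$

On $\Omega$, the two absolute remainders, integrated over $|u|\le L^{1/d}$, have mean at most $CL^5\rho^2=o(n^{-1/2})$.

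*The frequency cutoff.* On $\Omega$,

$$|\hat Q(u)-1|\le C|u|^2\sum_{j\ne0}\hat v_j^2\le C\epsilon_n^2|u|^2. \tag{4.7}$$

So $\mathcal U$ contains the ball of radius $u_n=\min\{L^{1/d},1/(C\epsilon_n)\}$. By Lemma 2.4(i), $u_n^2/\log n\to\infty$. Under Assumption 2, $u_n$ even exceeds a positive power of $n$. Under either assumption, therefore,

$$\int_{|u|>u_n}|\Phi(u)|du=o(n^{-1/2}). \tag{4.8}$$

By (4.1), on $\mathcal U$,

$$\hat\Pi/\hat Q-\Phi=\{\hat\Pi-\Pi-\Phi(\hat Q-Q)\}/\hat Q .$$

The function $\Phi^*H^4$ is integrable. The factor $1_{\mathcal U}/\hat Q$ is bounded by two, and by (4.7) it tends to one for each $u$, uniformly on $\Omega$. From (4.5), (4.6) and (4.8) we conclude that

$$\int\big|1_{\mathcal U}\hat\Pi/\hat Q-\Phi-\Pi_1\big|du=o_P(n^{-1/2}). \tag{4.9}$$

*Identification of $\Pi_1$.* For bounded $y$, expanding $e^{-iy\langle W\rangle}$ gives

$$\hat\phi_W(y)-\phi_W(y)=\langle F(W)\rangle-EF(W_0)+O_P(n^{-1}),\qquad F(z)=e^{iyz}-iy\phi_W(y)z .$$

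Since $EF'(W_0)=0$, Lemma 2.3(c) allows us to replace $W$ by $Y$ in this centered average, with error $o_P(n^{-1/2})$. Fix $u$ and $r$, and take $y=u'\boldsymbol\alpha_{r-j_0}=u'\mathbf a_r/\sigma$. Then

$$n^{1/2}(\hat\phi_W-\phi_W)(y)=B_n(u'\mathbf a_r)-iu'\mathbf a_r\,\phi(u'\mathbf a_r)\,n^{1/2}\langle\tilde Z\rangle+o_P(1).$$

Also $\phi_W'(y)\to\phi'(u'\mathbf a_r)$, and the corresponding product with one factor omitted tends to $\Phi_r(u)$. Lemma 3.3 gives the expansion of $\hat{\boldsymbol\alpha}_{r-j_0}-\boldsymbol\alpha_{r-j_0}$.

By the argument for (4.5), the terms with $r>R$ contribute to $n^{1/2}\Pi_1(u)$ a variable whose norm $\|\cdot\|_\Omega$ is at most $CH^4\sum_{r>R}|\mathbf a_r|$. We may therefore sum over $r$. Summability of the coefficients and $j_0=o(n)$ also give

$$\langle\mathbf X\rangle=\Big(\sum_r\mathbf a_r\Big)\langle\tilde Z\rangle+o_P(n^{-1/2}).$$

Let $\mathcal G_n$ be (4.4) with $B_n,\zeta_{nj}$ in place of $B,\zeta_j$. We have shown that, for each $u$,

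$$n^{1/2}\{\Pi_1(u)+iu'\langle\mathbf X\rangle\Phi(u)\}-\mathcal G_n(u)\xrightarrow{P}0. \tag{4.10}$$

By (4.5), (3.13) and $\|B_n(s)\|_2\le C|s|$, the left side of (4.10) has norm $\|\cdot\|_\Omega$ at most $C\Phi^*H^4$. It therefore converges to zero in mean on $\Omega$. By dominated convergence, the integral of its modulus tends to zero in probability. Expanding $e^{iu'\langle\mathbf X\rangle}$ and using (4.9), we get

$$\int\Big|n^{1/2}\Big\{1_{\mathcal U}e^{iu'\langle\mathbf X\rangle}\frac{\hat\Pi}{\hat Q}-\Phi\Big\}-\mathcal G_n\Big|du\xrightarrow{P}0. \tag{4.11}$$

*Weak convergence.* Restrict the sums defining $\mathcal G_n$ and $\mathcal G$ to $r\le R$ and $|j|\le R$. By the same bounds, the expected $L^1(R^d)$ norm of the error tends to zero as $R\to\infty$, uniformly in $n$.

The restricted $\mathcal G_n$ is a normalized sum of a stationary, centered, $2R$-dependent sequence. That sequence is square integrable in the Hilbert space $L^2((1+|u|)^{d+1}du)$, which embeds continuously in $L^1(R^d)$. The central limit theorem for such sequences gives $\mathcal G_n\Rightarrow\mathcal G$ in $L^1(R^d)$. Fourier inversion is continuous from $L^1(R^d)$ into $C_0(R^d)$, so (4.11) completes the proof. □

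COROLLARY 4.1. *Under Assumption 1, the conclusion of Theorem 4.1 holds for every $d$ in each of the following cases.*

(i) *$a(z)=(1-z)^p$, with $p>0$ not an integer.*

(ii) *$a(z)$ is not rational, $|A|^{-\nu}$ is integrable for some $\nu>0$, and $\phi(s)=O(|s|^{-\gamma})$ for some $\gamma>0$.*

PROOF. Lemma 2.1 gives the decay of $\Phi^*$ required by Assumption 2. In case (i), $|A|^{-\nu}$ is integrable for $\nu<1/p$. □

*Remark 4.1.* Case (i) contains the example of Hallin and Tran (1996). Any $\delta\le\min(p,1/2)$ may be used. The innovations may be discrete, and the estimator does not use the form of the filter.

## 5. Limiting covariance and the scope of the parametric rate

Suppose that the assumptions of Theorem 4.1 hold and that $Z_0$ is not Gaussian. Let $f_r$ be the density of $\mathbf X_0-\mathbf a_rZ_{-r}$, and put

$$k_x(z)=\sum_r\{f_r(x-\mathbf a_rz)-f(x)\},\qquad m_j(x)=-\sum_rE\big[Z_0\,\mathbf a_{r+j}'\nabla f_r(x-\mathbf a_rZ_0)\big].$$

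Inverting (4.4) term by term gives

$${\rm Cov}\{\mathbb G(x),\mathbb G(y)\}=Ek_x(Z_0)k_y(Z_0)+\sum_{j\ne0}m_j(x)\{Eh^2(Z_0)\,m_j(y)+m_{-j}(y)\}.$$

The first term comes from the unknown innovation law and the second from the unknown filter. Neither involves the inverse of the transfer function.

Let $\mathcal P$ be the class of laws with mean zero, variance one and finite fourth moment that satisfy $|\phi(s)|\le C\exp(-s^2/C)$ for some $C$. It contains every standardized law with four moments that has a nondegenerate normal convolution factor. In particular, it contains all standardized finite mixtures of nondegenerate normal laws.

THEOREM 5.1. *Fix $d$, $\mu$ and coefficients satisfying Assumption 1. The following statements are equivalent.*

(i) *$1/a(z)$ is not a polynomial of degree less than $d$.*

(ii) *For every innovation law in $\mathcal P$, $n^{1/2}(\hat f_n-f)$ converges weakly in $C_0(R^d)$ to a centered Gaussian process.*

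(iii) *There are estimators $\tilde f_n$, possibly randomized and possibly depending on $\mu$ and the coefficients, such that $\sup_x|\tilde f_n(x)-f(x)|=O_P(n^{-1/2})$ for every innovation law in $\mathcal P$.*

PROOF. By Lemma 2.1(i), statement (i) implies Assumption 2′ for every law in $\mathcal P$. Theorem 4.1 then gives (ii), which implies (iii). It remains to show that (iii) fails when (i) does. We use an Assouad-type construction with infinitely many levels.

Suppose that $1/a(z)$ is a polynomial of degree less than $d$. After an affine transformation, $\mu=0$ and $a_0=1$. Then $X_t-Z_t$ is a linear combination of $X_{t-1},\dots,X_{t-d+1}$. If $Z_0$ has a positive, bounded, continuous density $g$, it follows that

$$f(0,\dots,0,z)/f(0,\dots,0)=g(z)/g(0).$$

Let $\varphi$ be the standard normal density. Statement (iii) would provide estimators $\tilde g_n$ with

$$\sup_{0\le z\le2\pi}|\tilde g_n(z)-g(z)|=O_P(n^{-1/2}) \tag{5.1}$$

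for every such $g$ in $\mathcal P$ with $g(0)=\varphi(0)$.

The real trigonometric polynomials $t$ with $t(0)=0$ and $\int z^it(z)\varphi(z)dz=0$ for $i=0,1,2$ form an infinite-dimensional space. Choose in it a system $\{t_{kl}:1\le l\le k<\infty\}$ that is orthonormal in $L^2[0,2\pi]$. For signs $\mathbf e=(e_{kl})$, put

$$g_{\mathbf e}=\varphi\Big\{1+\sum_kn_k^{-1/2}\sum_{l\le k}e_{kl}t_{kl}\Big\}.$$

The Fourier transform of $\varphi t_{kl}$ is bounded by $C_ke^{-s^2/4}$. Let the integers $n_k$ increase so fast that

$$\sum_{k,l}n_k^{-1/2}\sup|t_{kl}|\le\tfrac12,\qquad\sum_kkC_kn_k^{-1/2}<\infty.$$

Then every $g_{\mathbf e}$ belongs to $\mathcal P$, with a common constant. Also $g_{\mathbf e}\ge\varphi/2$ and $g_{\mathbf e}(0)=\varphi(0)$.

Let $\mathbf e$ and $\tilde{\mathbf e}$ differ only in position $(k,l)$. The sample of size $n_k$ is a function of the initial state $(X_{2-d},\dots,X_0)$ and the innovations $(Z_1,\dots,Z_{n_k})$, which are independent of that state. For $d=1$ there is no initial state. We bound the affinity $\int\min(dP,d\tilde P)$ for each part.

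The Kullback–Leibler divergence between $g_{\mathbf e}$ and $g_{\tilde{\mathbf e}}$ is at most

$$\int\frac{(g_{\mathbf e}-g_{\tilde{\mathbf e}})^2}{g_{\tilde{\mathbf e}}}\le\frac8{n_k}\int t_{kl}^2\varphi\le\frac C{n_k},$$

because the periodization of $\varphi$ is bounded. Two laws with divergence $K$ have affinity at least $e^{-K}/2$ (Tsybakov (2009), Lemma 2.6). The affinity for the $n_k$ innovations is thus bounded below.

The characteristic function of the initial state is continuous in $\mathbf e$ for the product topology, and it has a common Gaussian bound. By Fourier inversion and Scheffé's theorem, its density is a continuous $L^1$-valued function of $\mathbf e$. By compactness it is uniformly continuous. The affinity for the initial states therefore tends to one as $k\to\infty$, uniformly in $l$ and $\mathbf e$.

The affinity of product laws is at least the product of the affinities. Hence, for large $k$, the two laws of the sample have affinity at least some constant $p_0>0$.

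Now let the signs be independent and symmetric. Estimate $e_{kl}$ by the sign of $\int_0^{2\pi}(\tilde g_{n_k}/\varphi-1)t_{kl}$. Each sign is estimated wrongly with probability at least $p_0/2$. So, with probability at least $p_0/4$, at least $p_0k/4$ of the $k$ signs at level $k$ are wrong. Bessel's inequality then gives

$$E_{\mathbf e}\,P_{\mathbf e}\Big[n_k\int_0^{2\pi}\Big(\frac{\tilde g_{n_k}-g_{\mathbf e}}{\varphi}\Big)^2dz\ge\frac{p_0k}4\Big]\ge\frac{p_0}4 .$$

If (5.1) held for every $\mathbf e$, the left side would tend to zero by dominated convergence. This contradiction completes the proof. □

*Remark 5.1.* Theorem 5.1 needs no condition on the zeros of $a(z)$. We have not determined whether the integrability condition in Assumption 2 can be dropped when $\Phi^*$ is only assumed to decay faster than every power.
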